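# Linear Instability Implies Periodic Oscillations in Cyclic Gene Networks with Delayed Negative Feedback: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with cyclic gene regulatory networks with Hill kinetics, negative overall feedback and constant time delays. Takada, Hori and Hara gave graphical and analytic conditions under which such a network has a periodic or a homoclinic orbit, using the Poincaré-Bendixson theorem for delay systems. We give a short proof whose only non-elementary ingredient is Schauder's fixed point theorem. It is first observed that, starting above the equilibrium, the suitably signed concentrations cross it one after another. Then, for a linearly unstable equilibrium, this ordering is shown to keep one explicit linear functional away from zero. That single estimate makes solutions return and excludes the trivial fixed point. The resulting oscillation is always periodic, and its existence does not require equal degradation rates. For equal degradation rates, the conditions of Takada, Hori and Hara follow by direct calculation.

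## 1 Introduction

A ring of genes with negative overall feedback is a basic mechanism of biological rhythms. It underlies the model of Goodwin (1965) and the Repressilator (Elowitz and Leibler, 2000). Explicit parameter conditions for oscillations in such rings were obtained by Hori et al. (2011) without delay, and by Takada et al. (2012) with delays in transcription and translation.

The conditions of Takada et al. (2012) express linear instability of the equilibrium. The hard step, from instability to oscillation, is taken from the Poincaré-Bendixson theorem of Mallet-Paret and Sell (1996b), and the oscillation may be periodic or homoclinic. Ivanov and Lani-Wayda (2024) later obtained a periodic orbit from essentially the instability alone, for a class of monotone systems that includes gene networks. They combine the theory of Mallet-Paret and Sell with the construction of a two-dimensional invariant manifold.

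An older approach seeks a fixed point of a return map. It was used by Hastings et al. (1977) without delay, and by an der Heiden (1979), Mahaffy (1980) and Ivanov and Lani-Wayda (2020) with delay. One must show that solutions return, and that the fixed point is not the equilibrium. The second task is usually done with ejective fixed point theory (Browder, 1965). These results for delay systems, however, restrict the dimension, the parameters or the spectrum, for instance by excluding real characteristic roots. See the accounts in Braverman et al. (2017) and Ivanov and Lani-Wayda (2024).

Our aim is (i) to prove directly that linear instability gives a periodic solution, and (ii) to recover Theorems 1–3 and Corollary 1 of Takada et al. (2012) in full. The contribution is the proof. We follow the return map approach and settle both tasks with one inequality, (10) below. Because translation is linear, this inequality needs to control only the present values of some concentrations, and not their history. No spectral decomposition, invariant manifold, ejectivity theorem or classification of limit sets is used.

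Several ingredients are classical. The projection on an unstable mode serves as a Lyapunov function in ejectivity proofs (Grafton, 1969; Hale and Verduyn Lunel, 1993, Chapter 11). Testing a slowly oscillating solution against that mode goes back to Wright (1955). The ordering of sign changes is the simplest case of the discrete Lyapunov function of Mallet-Paret and Sell (1996a). We prove what we need of each.

Section 2 introduces the model, and Section 3 locates an unstable characteristic root. The periodic solution is constructed in Section 4. Section 5 derives the graphical and analytic conditions, and Section 6 concludes.

## 2 Model of Cyclic Gene Regulatory Networks with Time Delay

### 2.1 The model and its equilibrium

The mRNA and protein concentrations of $N\ge1$ genes obey

$$
\begin{cases}
\dot r_i(t)=-a_ir_i(t)+\beta_if_i(p_{i-1}(t-\tau_{p_{i-1}})),\\
\dot p_i(t)=-b_ip_i(t)+c_ir_i(t-\tau_{r_i}),
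\end{cases}\tag{1}
$$

with gene indices taken modulo $N$. The rates $a_i,b_i,c_i,\beta_i$ are positive and the delays are nonnegative. Each $f_i$ is one of the Hill functions

$$
f^-(p)=\frac1{1+p^\nu},\qquad f^+(p)=\frac{p^\nu}{1+p^\nu}\qquad(\nu\ge1),
$$

and we put $\delta_i=-1$ or $\delta_i=+1$ accordingly. Negative feedback is assumed throughout.

**Assumption 1.** $\delta_1\delta_2\cdots\delta_N=-1$.

Let $R_i^2:=c_i\beta_i/(a_ib_i)$. An equilibrium is determined by $p_i^*=R_i^2f_i(p_{i-1}^*)$ and $r_i^*=b_ip_i^*/c_i$. The composition of the maps $R_i^2f_i$ around the ring is a continuous, strictly decreasing self-map of $[0,\infty)$. It has exactly one fixed point, which is positive. Hence the equilibrium is unique and positive. Define the average gain and the total delay by

$$
L:=\prod_{i=1}^N\bigl|R_i^2f_i'(p_{i-1}^*)\bigr|^{1/N},\qquad T:=\sum_{i=1}^N(\tau_{r_i}+\tau_{p_i}).
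$$

### 2.2 Reduction to a single loop

Extend $f_i$ by $f_i(p):=f_i(0)$ for $p<0$. This creates no spurious periodic solutions. Indeed, evaluating (1) at a minimum of each $r_i$, and then of each $p_i$, shows that every periodic solution is nonnegative.

Put $n:=2N$ and $(d_1,\dots,d_n):=(a_1,b_1,\dots,a_N,b_N)$. After subtracting the equilibrium, changing signs and shifting time in each component, (1) becomes

$$
\begin{cases}
\dot x_1(t)=-d_1x_1(t)-u(t-T),\qquad u(t)=g_n(x_n(t)),\\
\dot x_{k+1}(t)=-d_{k+1}x_{k+1}(t)+g_k(x_k(t))\qquad(1\le k<n).
\end{cases}\tag{2}
$$

This standard substitution is written out in Appendix A. The functions $g_k:\mathbb R\to\mathbb R$ have the following properties.

- Each $g_k$ is Lipschitz, and $xg_k(x)>0$ for $x\ne0$.
- The derivatives $\kappa_k:=g_k'(0)$ are positive, and $\prod_k\kappa_k=L^N\prod_kd_k$.
- The function $g_1$ is linear, and $g_n$ is bounded.

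## 3 Linearized Model and Its Unstable Root

Write $j=\sqrt{-1}$. The characteristic equation of (2) at the origin is

$$
G(s)=-L^N,\qquad G(s):=e^{sT}\prod_{k=1}^n\Bigl(1+\frac s{d_k}\Bigr).\tag{3}
$$

For $\sigma,\omega\ge0$, an argument of $G(\sigma+j\omega)$ is

$$
\Theta(\sigma,\omega):=T\omega+\sum_{k=1}^n\arctan\frac{\omega}{\sigma+d_k}.
$$

It is strictly increasing in $\omega$ and nonincreasing in $\sigma$. The modulus $|G(\sigma+j\omega)|$ is strictly increasing in both variables.

If $N=1$ and $T=0$, then $\Theta<\pi$, and we set $\bar L:=\infty$. Otherwise the equation $\Theta(\sigma,\omega)=\pi$ has a unique solution $\omega=\omega_\sigma>0$, which is continuous in $\sigma\ge0$. We then set

$$
\bar L:=|G(j\omega_0)|^{1/N}>1.\tag{4}
$$

The following fact is known (compare Braverman et al., 2017, Lemma 3).

**Lemma 1.** *The following are equivalent.*

*(a) The equilibrium is linearly unstable, that is, (3) has a root with positive real part.*

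*(b) $L>\bar L$.*

*(c) Equation (3) has a root $\mu=\sigma+j\omega$ with $\sigma,\omega>0$ and $\Theta(\sigma,\omega)=\pi$.*

**Proof.** (a) ⇒ (b): Let $\sigma+j\omega$ be a root with $\sigma>0$. By conjugation we may take $\omega\ge0$. Since $\Theta(\sigma,\omega)\ge0$ is an odd multiple of $\pi$, we have $\Theta(0,\omega)\ge\Theta(\sigma,\omega)\ge\pi$. Thus $\omega_0$ exists, $\omega\ge\omega_0$, and $L^N=|G(\sigma+j\omega)|>|G(j\omega_0)|$.

(b) ⇒ (c): The continuous function $\sigma\mapsto|G(\sigma+j\omega_\sigma)|$ starts at $\bar L^N$ and is at least $G(\sigma)$, which tends to infinity. It therefore takes the value $L^N$ at some $\sigma>0$.

(c) ⇒ (a) is immediate. □

## 4 Existence of Periodic Oscillations

We take initial states $v=(\xi,\psi)$ in the Banach space $\mathbb R^n\times C[-T,0]$. The solution from $v$ has $x(0)=\xi$, $u=\psi$ on $[-T,0)$, and $u=g_n(x_n)$ on $[0,\infty)$. We allow $u$ to jump at $0$, so that states can be multiplied by scalars. If $T=0$, the component $\psi$ is omitted.

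Since the $g_k$ are Lipschitz, the method of steps gives a unique solution for all $t\ge0$. Moreover, $x$ depends continuously on $v$, uniformly on bounded time intervals. The state at a time $t\ge T$ is $(x(t),u(t+\cdot))$. We work with the convex cone

$$
\mathcal C:=\{(\xi,\psi)\mid \xi\ge0,\ \xi\ne0,\ \psi\ge0\},
$$

where vector inequalities are componentwise.

### 4.1 Order of the sign changes

For the solution from $v\in\mathcal C$, define

$$
t_k:=\inf\{t\ge0\mid x_k(t)<0\}\in[0,\infty],\qquad z:=t_n,\qquad I:=\{t\in\mathbb R\mid 0\le t\le z+T\}.
$$

**Lemma 2.** *For every $v\in\mathcal C$ the following hold.*

*(a) $t_1\le\dots\le t_n$, and $x_k(t)<0$ for all $t\in I$ with $t>t_k$.*

*(b) $z>0$ and $x_n>0$ on $(0,z)$. If $z<\infty$, then $t_{n-1}<z$, and $e^{d_nt}x_n(t)$ decreases on $[z,z+T]$.*

*(c) If $z=\infty$, then $x(t)\to0$ as $t\to\infty$.*

**Proof.** Put $y_k:=e^{d_kt}x_k$. By (2), $\dot y_{k+1}$ has the sign of $x_k$.

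(a) On $I$ we have $u(t-T)\ge0$, so $y_1$ is nonincreasing there. This proves the sign assertion for $k=1$. Suppose it holds for some $k<n$. Then $y_{k+1}$ starts nonnegative, is nondecreasing up to $t_k$, and is strictly decreasing on the rest of $I$. This gives $t_{k+1}\ge t_k$ and the assertion for $k+1$.

(b) Some $\xi_m$ is positive, so $x_m>0$ for small $t>0$. The same follows successively for $x_{m+1},\dots,x_n$, and hence $z>0$. By the monotonicity found in (a), $y_n$ is positive for $0<t\le t_{n-1}$ and strictly decreasing on the rest of $I$. Since $x_n\ge0$ up to $z$, and $x_n(z)=0$ if $z<\infty$, all the claims follow.

(c) Let $k$ be the least index with $t_k=\infty$. Then $y_k$ is nonnegative and eventually nonincreasing, so $x_k\to0$. In (2), a component whose input tends to zero also tends to zero. Going around the loop gives $x\to0$. □

### 4.2 A functional that stays away from zero

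Suppose $L>\bar L$, and fix $\mu=\sigma+j\omega$ as in Lemma 1(c). Define complex weights by

$$
\gamma_1:=1,\qquad \kappa_k\gamma_{k+1}:=(\mu+d_k)\gamma_k\quad(1\le k\le n).\tag{5}
$$

Equation (3) says that $\gamma_{n+1}e^{\mu T}=-1$. Since $\Theta(\sigma,\omega)=\pi$, the arguments $\theta_k$ of the $\gamma_k$ satisfy

$$
0=\theta_1<\theta_2<\dots<\theta_{n+1}=\pi-\omega T.\tag{6}
$$

Along a solution, put

$$
w(t):=\sum_{k=1}^n\gamma_kx_k(t)+\gamma_{n+1}\int_0^Te^{\mu s}u(t-s)\,ds.\tag{7}
$$

The weights in (7), read from left to right, turn monotonically from the argument $0$ to at most $\pi$.

The value $\ell(v):=w(0)$ is a continuous real-linear function of the initial state, and

$$
\ell(v)\ne0\qquad\text{for all }v\in\mathcal C.\tag{8}
$$

Indeed, by (6), $\operatorname{Im}\ell(v)>0$ unless $\xi_2,\dots,\xi_n$ and $\psi$ all vanish. In that case $\ell(v)=\xi_1>0$.

The integral $J(t)$ in (7) satisfies $\dot J=\mu J+u(t)-e^{\mu T}u(t-T)$. When we differentiate $w$, the delayed terms therefore cancel, and (5) gives

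$$
\dot w=\mu w+E,\qquad E:=\sum_{k=2}^n\gamma_{k+1}\bigl(g_k(x_k)-\kappa_kx_k\bigr).\tag{9}
$$

The term $k=1$ is absent because $g_1$ is linear. As $w$ and $E$ are continuous, (9) also holds at $t=T$, where $u(t-T)$ may jump.

**Lemma 3.** *Suppose $L>\bar L$. For every sufficiently small $\rho>0$, each solution starting in*

$$
\mathcal C_\rho:=\{v\in\mathcal C\mid|\ell(v)|\ge\rho\}
$$

*satisfies $|w(t)|\ge\rho$ for all $t\in I$.*

**Proof.** Fix $v\in\mathcal C$ and $t\in I$. We choose an angle $\alpha$ that separates the negative entries of (7) from the positive ones, using Lemma 2(a).

- If $t\le z$, the negative entries are $x_1(t),\dots,x_m(t)$ for some $0\le m<n$. Take $\alpha:=0$ if $m=0$, and $\alpha:=(\theta_m+\theta_{m+1})/2$ otherwise.
- If $t>z$, the negative entries are all the $x_k(t)$, together with $u(t-s)$ for $s<t-z$. Take $\alpha:=\theta_{n+1}+\omega(t-z)\in[\theta_{n+1},\pi]$.

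An entry whose weight has argument $\theta\in[0,\pi]$ is then nonpositive if $\theta<\alpha$, and nonnegative if $\theta>\alpha$. The same is true of $\sin(\theta-\alpha)$. Hence every term of $\operatorname{Im}(e^{-j\alpha}w)$, including the integrand, is nonnegative. Discarding the first term and the integral yields

$$
|w(t)|\ \ge\ \sum_{k=2}^n|\gamma_k|\,|\sin(\theta_k-\alpha)|\,|x_k(t)|\ \ge\ \eta\sum_{k=2}^n|x_k(t)|.\tag{10}
$$

The constant $\eta>0$ is independent of $v$ and $t$. This is because $\theta_2,\dots,\theta_n$ lie in $(0,\pi)$, while $\alpha$ ranges over a fixed compact subset of $[0,\pi]$ that contains none of them.

Now $g_k(x)-\kappa_kx=o(x)$ as $x\to0$. By (10) there is thus $\rho_0>0$, independent of $v$, such that $|E|\le\sigma|w|$ whenever $t\in I$ and $|w(t)|\le\rho_0$. At such times (9) gives

$$
\frac12\frac d{dt}|w|^2\ge\sigma|w|^2-|w||E|\ge0.
$$

Consequently $|w|$ cannot fall below any level $\rho\le\rho_0$ during $I$. □

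### 4.3 The return map

We use Schauder's theorem in the following form (Gilbarg and Trudinger, 2001, Corollary 11.2): *a continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its range is relatively compact.*

**Theorem 1.** *Let (1) satisfy Assumption 1, and let $L>\bar L$, or equivalently let the equilibrium be linearly unstable. Then (1) has a nonnegative periodic solution along which every $r_i$ and every $p_i$ takes values on both sides of its equilibrium value.*

**Proof.** *Step 1: return.* Let $v\in\mathcal C_\rho$, with $\rho$ as in Lemma 3. If $z=\infty$, Lemma 2(c) gives $w(t)\to0$, contrary to Lemma 3. So $z<\infty$. By the same two lemmas, the state $H(v)$ at time $z+T$ lies in $-\mathcal C_\rho$.

The time $z$ is upper semicontinuous in $v$, since an inequality $x_n(t)<0$ persists under small changes of $v$. By Lemma 2, $z$ is also the first time at which $x$ lies in the closed set $\{x\le0\}$, so it is lower semicontinuous. Hence $H$ is continuous.

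The function $-x$ solves (2) with $g_k(x)$ replaced by $-g_k(-x)$. This preserves the properties listed in Section 2.2, as well as $\kappa_k$, $\mu$ and $\ell$. Take $\rho$ small enough for both systems. A second half-turn then leads from $-\mathcal C_\rho$ back to $\mathcal C_\rho$. Composing the two gives a continuous return map $P:\mathcal C_\rho\to\mathcal C_\rho$.

*Step 2: the range of $P$.* Consider the second half-turn, with its own times $t_k$ and $z$. Here $|u|\le\sup|g_n|$ throughout, including the initial history. Since $x_1(t_1)=0$, we get $|x_1|\le\sup|g_n|/d_1$ for $t\ge t_1$. Since $x_{k+1}(t_{k+1})=0$ and $t_{k+1}\ge t_k$, induction bounds each $x_k$ for $t\ge t_k$, independently of $v$.

Thus $x$ and $\dot x_n$ are uniformly bounded on $[z,z+T]$, and $u=g_n(x_n)$ is uniformly Lipschitz there. By the Arzelà-Ascoli theorem, $P$ has relatively compact range.

Lemma 2(b) also gives $|x_n(t)|\le e^{d_nT}|x_n(z+T)|$ on $[z,z+T]$. So every $(\xi,\psi)$ in the range of $P$ satisfies $\|\psi\|_\infty\le M\xi_n$ for a fixed $M$. Together with $|\ell(\xi,\psi)|\ge\rho$, this gives $\sum_k\xi_k\ge\rho'$ for a fixed $\rho'>0$. The range of $P$ therefore lies in the closed convex set

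$$
\mathcal D:=\Bigl\{(\xi,\psi)\in\mathcal C\ \Big|\ \sum_k\xi_k\ge\rho'\Bigr\}.
$$

*Step 3: the fixed point.* By (8), the map

$$
F(v):=P\Bigl(\max\Bigl\{1,\frac{\rho}{|\ell(v)|}\Bigr\}\,v\Bigr)
$$

is well defined and continuous on $\mathcal D$. By Step 2 and Schauder's theorem, it has a fixed point $v$. Being a value of $P$, this point satisfies $|\ell(v)|\ge\rho$. The scalar factor is therefore $1$, and $P(v)=v$.

The return time is positive, so the solution from $v$ is periodic for $t\ge0$. Its periodic extension solves (2) on $\mathbb R$. In the first half-turn, $x_k(z)<0$ for $k<n$, and $x_n>0$ on $(0,z)$. In the second half-turn these signs are reversed. Thus every $x_k$ takes both signs, and Section 2.2 turns $x$ into the required solution of (1). □

**Remark 1.** In Takada et al. (2012), "oscillations" means a non-constant periodic orbit or a homoclinic orbit. Theorem 1 always provides the former. We do not reprove the classification of omega-limit sets that they quote as a tool, and we make no claim on the stability or uniqueness of the periodic orbit.

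## 5 Graphical and Analytic Conditions

It remains to identify the conditions of Takada et al. (2012) with $L>\bar L$. They are stated under the following assumption.

**Assumption 2.** $a_1=\dots=a_N=:a$ and $b_1=\dots=b_N=:b$.

Put $\tau:=T/N$ and $\phi(s):=(1+s/a)(1+s/b)$, so that $G(s)=(\phi(s)e^{s\tau})^N$. The continuous argument of $\phi(j\omega)e^{j\omega\tau}$ for $\omega\ge0$ is

$$
\vartheta(\omega):=\arg\phi(j\omega)+\omega\tau=\Theta(0,\omega)/N.
$$

Both $\vartheta(\omega)$ and $|\phi(j\omega)|$ increase strictly, the latter from $1$ to $\infty$. When $\bar L<\infty$, definition (4) reads

$$
\vartheta(\omega_0)=\pi/N,\qquad|\phi(j\omega_0)|=\bar L.\tag{11}
$$

### 5.1 Graphical conditions

Let $\Omega_+:=\{\phi(s)e^{s\tau}\mid\operatorname{Re}s>0\}$ and $\lambda_k:=Le^{j(2k-1)\pi/N}$ for $1\le k\le N$. The next statement contains Theorem 1 of Takada et al. (2012).

**Theorem 2.** *Under Assumptions 1 and 2, each of the following is equivalent to $L>\bar L$, and hence yields the periodic solution of Theorem 1.*

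*(i) $\lambda_k\in\Omega_+$ for some $k$.*

*(ii) $\lambda_1\in\Omega_+$.*

*(iii) $|\phi(j\omega)|<L$ and $\vartheta(\omega)=\pi/N$ for some $\omega\ge0$.*

*(iv) $|\phi(j\omega)|=L$ and $\vartheta(\omega)>\pi/N$ for some $\omega\ge0$.*

**Proof.** The $\lambda_k$ are the $N$-th roots of $-L^N$, so (i) is Lemma 1(a). The root in Lemma 1(c) satisfies $\phi(\mu)e^{\mu\tau}=\lambda_1$. This gives (ii), which in turn implies (i).

If $\bar L<\infty$, then (11) and monotonicity show that (iii) and (iv) are each equivalent to $L>\bar L$. If $\bar L=\infty$, both fail because $\vartheta<\pi/N$. □

### 5.2 Analytic conditions

Put $T_A:=(a^{-1}+b^{-1})/2$, $Q:=1/(T_A\sqrt{ab})$ and $\tilde\tau:=\tau/T_A$. Define

$$
W:=\frac2{\cos\frac\pi N+\sqrt{\cos^2\frac\pi N+Q^2\sin^2\frac\pi N}},
$$

with $W=\infty$ for $N=1$. For $L\ge1$, define

$$
D:=4(1-Q^2)+Q^4L^2,\qquad S:=\sqrt{Q^2-2+\sqrt D},
$$

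$$
A(L):=\arg\bigl(2-\sqrt D+2jS\bigr)+\frac{S\tilde\tau}{Q^2}.
$$

The next statement contains Theorem 2 and Corollary 1 of Takada et al. (2012).

**Theorem 3.** *Under Assumptions 1 and 2, $L>\bar L$ holds if and only if*

*(i) $L>W$, or*

*(ii) $1<L\le W$ and $A(L)>\pi/N$.*

*Either condition yields the periodic solution of Theorem 1. Unless $N=1$ and $\tau=0$, the number $\bar L$ is the unique solution of $A(\bar L)=\pi/N$, and $1<\bar L\le W$. In that exceptional case the equation has no solution and neither condition holds.*

**Proof.** With $\tilde\omega:=\omega T_A$ we have $\phi(j\omega)=1-Q^2\tilde\omega^2+2j\tilde\omega$. For $L\ge1$, the equation $|\phi(j\omega)|=L$ becomes

$$
Q^4\tilde\omega^4+2(2-Q^2)\tilde\omega^2+1-L^2=0.
$$

Its only nonnegative solution is $\tilde\omega=S/Q^2$. At this frequency $Q^2\phi(j\omega)=2-\sqrt D+2jS$, so $\vartheta(\omega)=A(L)$. Hence $A$ is strictly increasing. In the exceptional case $A<\pi$, which proves the last sentence. Otherwise $A(\bar L)=\pi/N$ by (11).

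It remains to show $\bar L\le W$, and we may assume $N\ge2$. Choose $\omega>0$ with $\arg\phi(j\omega)=\pi/N$. Then $\vartheta(\omega)\ge\pi/N$, so $V:=|\phi(j\omega)|\ge\bar L$. Eliminating $\tilde\omega$ from $V\cos\frac\pi N=1-Q^2\tilde\omega^2$ and $V\sin\frac\pi N=2\tilde\omega$ gives

$$
V^{-2}-V^{-1}\cos\tfrac\pi N-\tfrac14Q^2\sin^2\tfrac\pi N=0.
$$

The only positive solution is $V=W$. □

Finally, the equilibrium can be eliminated for a ring of repressors. This gives Theorem 3 of Takada et al. (2012).

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $f_i=f^-$ and $R_i=R$ for all $i$. Then $L>\bar L$ holds if and only if*

$$
\nu>\bar L\qquad\text{and}\qquad R^2>\Bigl(\frac{\bar L}{\nu-\bar L}\Bigr)^{1/\nu}\frac{\nu}{\nu-\bar L}.
$$

*These inequalities therefore yield the periodic solution of Theorem 1.*

**Proof.** Let $p>0$ solve $p(1+p^\nu)=R^2$. By uniqueness of the equilibrium, $p_i^*=p$ for all $i$. Hence

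$$
L=\frac{R^2\nu p^{\nu-1}}{(1+p^\nu)^2}=\frac{\nu p^\nu}{1+p^\nu}.
$$

Thus $L>\bar L$ if and only if $\nu>\bar L$ and $p^\nu>\bar L/(\nu-\bar L)$. Since $R^2=p(1+p^\nu)$ increases strictly with $p$, this is the stated condition. □

**Remark 2.** For three identical repressors with $a=b$ and $\nu=2$, we have $W=4/3$. The formula for $L$ shows that $L>W$ exactly when $R^2>3\sqrt2$. In that range a non-constant periodic solution exists for every choice of delays.

## 6 Conclusion

We have given a short proof that the network (1) with negative overall feedback has a non-constant periodic solution whenever its equilibrium is linearly unstable. The components change sign in order, and the weights of an unstable mode turn through at most half a circle in the same order. This keeps the mode away from zero, and Schauder's theorem then gives a closed orbit. For common degradation rates, the graphical and analytic conditions of Takada, Hori and Hara are equivalent forms of the single inequality $L>\bar L$.

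## A Transformation to the Loop Form

For $1\le i\le N$, put $\epsilon_i:=\delta_1\cdots\delta_i$, so that $\epsilon_N=-1$. Define time shifts by $h_1:=0$, $h_{2i}:=h_{2i-1}+\tau_{r_i}$ and $h_{2i+1}:=h_{2i}+\tau_{p_i}$, so that $h_{n+1}=T$. For functions defined on $\mathbb R$, make the invertible substitution

$$
x_{2i-1}(t):=\epsilon_i\bigl(r_i(t+h_{2i-1})-r_i^*\bigr),\qquad x_{2i}(t):=\epsilon_i\bigl(p_i(t+h_{2i})-p_i^*\bigr),
$$

and set

$$
g_{2i-1}(x):=c_ix,\qquad g_{2i}(x):=\epsilon_i\delta_{i+1}\beta_{i+1}\bigl[f_{i+1}(p_i^*+\epsilon_ix)-f_{i+1}(p_i^*)\bigr].
$$

The shifts cancel the delays in the equations for $x_2,\dots,x_n$. Since $\epsilon_{i+1}=\epsilon_i\delta_{i+1}$ for $i<N$, these equations take the form in (2). For $x_1$, we have $p_N(t-\tau_{p_N})=p_N^*+\epsilon_Nx_n(t-T)$ and $\epsilon_1=-\epsilon_N\delta_1$. Its input is therefore $-g_n(x_n(t-T))$.

Each extended $f_i$ is bounded, Lipschitz because $\nu\ge1$, and strictly monotone on $[0,\infty)$ in the direction $\delta_i$. Since $p_i^*>0$, it follows that $g_{2i}$ is bounded and Lipschitz, with $xg_{2i}(x)>0$ for $x\ne0$. Finally, $\kappa_{2i-1}=c_i$ and $\kappa_{2i}=\beta_{i+1}|f_{i+1}'(p_i^*)|>0$, which gives $\prod_k\kappa_k=L^N\prod_kd_k$.
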